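# The Cost of Soft Conservation: Effective Rank and the Value of Hidden State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Alanwar showed that a library of width-$S$ sequential samplers needs selector rate $\Theta(S^{-2/r})$ to conserve $r$ additive quantities exactly. We ask what remains of this law when the totals only have to stay near their targets. A tolerance window of any fixed number of standard deviations leaves the order of the rate unchanged. A quadratic penalty on the same scale replaces the rank by a real number $\tau\in(0,r)$, the standardized variance that the penalty removes. If the state is updated deterministically from the emitted symbol, the rate is $\Theta(S^{-2/\lceil\tau\rceil})$. With randomized updates the rate remains polynomial, but its exponent is strictly better for every noninteger $\tau>2$. The improvement confines a hidden counter to a random fractal set that is almost invisible in the output. Thus randomized memory, which cannot change the exponent for exact conservation, does change it for soft conservation.

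## 1 Introduction

A generator that allocates items among several budgets is often asked only to keep them roughly balanced. The designer may impose a tolerance, or subtract a quadratic imbalance penalty from the score. On the scale of natural fluctuations, both requirements are mild: the resulting law has bounded density with respect to independent sampling. One might expect such a law to be nearly free to generate with little memory.

Zhang and Alanwar (2026) priced the exact requirement. A selector picks a plan, and the plan emits $m$ symbols in a fixed order using $S$ states. Conserving $r$ independent totals takes $\exp(\Theta(mS^{-2/r}))$ plans. Their converse rests on exact support, which forces each state to determine the resource consumed so far. Under a penalty every output is legal, and that argument gives nothing.

The cost survives, but rank no longer governs it. Take three independent binary budgets and a penalty of strength $\lambda$. With deterministic state updates, the selector rate has order
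$$
S^{-2}\quad(0<\lambda\le\tfrac12),\qquad S^{-1}\quad(\tfrac12<\lambda\le2),\qquad S^{-2/3}\quad(\lambda>2).
$$
In the last range, the penalty is as expensive in order as exact conservation. Yet throughout that range, a sampler whose state is not determined by its output does polynomially better.

The paper makes three contributions:

- We determine the order of the rate under deterministic updates for every positive definite quadratic penalty. The conservation rank is replaced by the ceiling of an effective rank.
- We prove a polynomial converse for arbitrary updates, and show that randomized updates improve the exponent at every noninteger effective rank above two.
- We show that a tolerance window costs $\Theta(S^{-2/r})$ in both models, even when plans may violate it.

We do not determine the exact exponent for a penalty under randomized updates. Table 1 lists what is settled in each case.

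## 2 Coordination-memory laws for soft conservation

**Execution model.** A *plan* of width $S$ has at most $S$ states per layer, an initial law, and kernels $W_t(x_t,q_t\mid q_{t-1})$. This is the executor of Zhang and Alanwar without its support condition.

A plan has *deterministic updates* if it has one initial state and $Q_t$ is a function of $(t,Q_{t-1},X_t)$. Its symbols are still random. Finite-state autoregressive samplers have this form, as do the plans produced by the Zhang–Alanwar compiler.

Let $K_m(S,\varepsilon)$ be the least number of width-$S$ plans with a mixture within total variation $\varepsilon$ of the target $P_m$. The selector rate is
$$
\mathcal R(S)=\inf_{\varepsilon_m\to0}\ \limsup_{m\to\infty}\frac1m\ln K_m(S,\varepsilon_m).
$$
Restricting to deterministic updates defines $\mathcal R^{\det}(S)\ge\mathcal R(S)$. Information is measured in nats.

**Targets.** Let $p$ be a positive law on a finite alphabet $\mathcal A$. Attach resource vectors $v_a\in\mathbb Z^r$ whose differences generate $\mathbb Z^r$, and let $\Sigma$ be their covariance. Put
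$$
\xi(a)=\Sigma^{-1/2}(v_a-\mathbb E_pv),\qquad T_I=\sum_{t\in I}\xi(X_t),\qquad T=T_{(0,m]}.
$$
The target is $P_m(x)\propto p^{\otimes m}(x)\,w(T/\sqrt m)$, with one of two weights:

- a *penalty* $w(y)=\exp(-\frac12\langle y,\Lambda y\rangle)$, where $\Lambda\succ0$;
- a *window* $w(y)=\mathbf 1\{|y|\le b\}$, where $b>0$.

By the central limit theorem, $P_m\le Cp^{\otimes m}$ for large $m$. Under a penalty, $T/\sqrt m$ converges to $N(0,(I+\Lambda)^{-1})$. Define the removed covariance and the *effective rank* by
$$
\Gamma=\Lambda(I+\Lambda)^{-1},\qquad \tau=\operatorname{tr}\Gamma\in(0,r).
$$
The example in the introduction has $\Lambda=\lambda I$ and $\tau=3\lambda/(1+\lambda)$. Constants $c,C$ may depend on $(p,v,w)$, but not on widths or lengths.

### 2.1 Core result: the effective-rank law

**Theorem 1 (Effective-rank staircase).** *For every penalty,*
$$
\mathcal R^{\det}(S)=\Theta\big(S^{-2/\lceil\tau\rceil}\big).
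$$
*Proved in Apps. C and D.*

**Why a trace appears.** A plan can fix $k$ linear statistics of each block of symbols and change those statistics from block to block. The covariance it removes is then an average of rank-$k$ projections, which has trace $k$. Choosing the projections at random makes the mixture reproduce the whole target law.

**Proof roadmap.** To remove more than $k-1$ units of variance, a plan must often react to the current symbol in $k$ independent directions. We steer its transitions toward an auxiliary Gaussian vector while preserving the law of every state. A state of probability $\mu$ locates this vector in $k$ directions only to accuracy $\mu^{1/k}$, so steering keeps making progress. That progress must be cancelled by bias in the emitted symbols. Under deterministic updates, the selector pays for this bias.

### 2.2 Structural consequence: hidden state changes the exponent

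With randomized updates, a symbol may be biased given the state and almost unbiased given the preceding output. The last step of the roadmap then fails, and so does the staircase.

Let $\kappa$ satisfy $\mathbb E_pe^{\langle z,\xi\rangle}\le e^{\kappa^2|z|^2/2}$ for all $z$. For independent fair bits one can take $\kappa=1$.

**Theorem 2 (The value of hidden state).** *Fix a penalty.*

*(a) For all large $S$,*
$$
S^{-70\kappa^2/\tau}\le\mathcal R(S)\le CS^{-2/\lceil\tau\rceil}.
$$

*(b) If $\tau>2$ is not an integer, there is $\eta>0$ such that, for all large $S$,*
$$
\mathcal R(S)\le S^{-2/\lceil\tau\rceil-\eta}.
$$

*Proved in Apps. B, D and E.*

For independent fair-bit budgets and $\tau\ge1$, part (a) determines the exponent up to a universal factor, whatever the rank. Part (b) and Theorem 1 show that randomized updates save a constant fraction of the memory bits needed to reach a small selector rate.

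**Proof roadmap.** The executor runs a $k$-dimensional counter on a hidden word of length $L$ and emits a slightly noisy copy of that word. An ordinary counter ranges over about $L^{k/2}$ positions. We remove cubes of positions at logarithmically many scales, leaving a polynomially smaller set at every time. Each such *hole* disappears as the counter approaches it, and the plan records the history of the holes.

The selector pays only for the information that this history carries about the *emitted* word. Two hidden walks compatible with one output separate like a transient random walk when $k\ge3$. A second-moment argument then bounds the information by $O(\ln L)$.

### 2.3 Secondary boundary: tolerance windows

**Theorem 3 (Tolerance does not lower the order).** *For every window, both $\mathcal R(S)$ and $\mathcal R^{\det}(S)$ are $\Theta(S^{-2/r})$. Proved in Apps. B and D.*

A wide window can be much closer to independent sampling than a given penalty, yet cost more. At vanishing error, any Gaussian noise left in the total escapes the window.

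| Target | Deterministic updates | Arbitrary updates |
|---|---|---|
| Exact total (Zhang–Alanwar) | $\Theta(S^{-2/r})$ | $\Theta(S^{-2/r})$ |
| Window | $\Theta(S^{-2/r})$ | $\Theta(S^{-2/r})$ |
| Penalty | $\Theta(S^{-2/\lceil\tau\rceil})$ | between $S^{-70\kappa^2/\tau}$ and $CS^{-2/\lceil\tau\rceil}$ |
| Penalty with noninteger $\tau>2$ | $\Theta(S^{-2/\lceil\tau\rceil})$ | at most $S^{-2/\lceil\tau\rceil-\eta}$ |

*Table 1: Selector rates. The limit $m\to\infty$ precedes $S\to\infty$, and transition tables are not charged.*

## 3 Related work and conclusion

**Sampling interfaces.** A single plan is a small-space source in the sense of Kamp et al. (2011). The library model, the exact-conservation law and the compiler in Lemma D.1 are due to Zhang and Alanwar (2026). Like them, we turn channels into libraries by resolvability (Han and Verdú, 1993).

**Streaming lower bounds.** The closest converse techniques concern machines that read independent symbols. Braverman, Garg and Woodruff (2020) proved that estimating the sum of $n$ random bits requires $\Omega(\log n)$ memory bits. Braverman, Garg and Zamir (2021) treated larger biases, and Braverman et al. (2024) treated several passes and direct sums. Our proof of Theorem 2(a) adapts the idea of summing conditional information across time scales. A sampler needs an additional term because its state can predict future symbols. Proposition C.1 is modeled on Krylov's occupation estimate for diffusions (Krylov, 1980), although its proof does not use that estimate.

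**Hidden paths.** Second moments controlled by transience are the classical tool for weak disorder of directed polymers (Imbrie and Spencer, 1988; Bolthausen, 1989). Related arguments show that the trail of a random path can be undetectable (Arias-Castro et al., 2008; Berger and Peres, 2013). Inverse-square correlations produce singular random measures in Mueller and Tribe (2004). Our construction must also give a small support at every time, keep the posterior Markov, and preserve the unconditional law of the walk exactly.

**Conclusion.** Soft conservation has a polynomial coordination cost governed by the variance it removes. For deterministic updates the exponent is a staircase, which hidden state can beat beyond its second step. Whether hidden state helps when $\tau\le2$, or when $\tau$ is an integer, remains open.

## Claim-to-proof index

- **Theorem 1:** converse in App. C; construction in App. D.
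- **Theorem 2:** converse in App. B.2; upper bound (a) in App. D; part (b) in App. E.
- **Theorem 3:** converse in App. B.1; construction in App. D.

All converses use App. A.

## A What every library must do

Fix $S$ and a sequence of libraries with vanishing error and rate at most $\rho$, where $\rho>0$. Let $Z$ be the selected plan, $P_Z$ its output law, and $\widehat P_m$ the mixture. For $I=(s,t]$, put $V_I=\operatorname{Cov}(T_I\mid Z,Q_s,Q_t)$.

**Lemma A.1 (Divergence and residual variance).**

*(i) We have $D(\widehat P_m\|p^{\otimes m})=o(m)$ and $\mathbb E\,D(P_Z\|p^{\otimes m})\le m\rho+o(m)$.*

*(ii) Partition $(0,m]$ into blocks of bounded length. Then $\limsup_m m^{-1}\sum_I\mathbb E\operatorname{tr}V_I$ is at most $r-\tau$ for a penalty, and is zero for a window.*

*Proof.* (i) Let $\varepsilon_m$ be the total variation error. Write $\widehat P_m=(1-\varepsilon_m)P'+\varepsilon_mP''$, where $(1-\varepsilon_m)P'=\min(\widehat P_m,P_m)$. The divergence of $P'$ from $p^{\otimes m}$ is $O(1)$, and that of $P''$ is $O(m)$. Convexity gives the first claim. The second follows from
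$$
\mathbb E\,D(P_Z\|p^{\otimes m})=I(Z;X^m)+D(\widehat P_m\|p^{\otimes m}).
$$

(ii) Condition on $Z$ and all block-boundary states. The block sums become independent and bounded, with covariances $V_I$. Let $\mu_m$ and $V_m=m^{-1}\sum_IV_I$ be the conditional mean and covariance of $T/\sqrt m$. For each fixed $z$, the conditional characteristic function of $T/\sqrt m-\mu_m$ is $e^{-\langle z,V_mz\rangle/2}+o(1)$, uniformly in the conditioning.

The matrices $V_m$ are bounded. Also, $T/\sqrt m$ converges to the law $\nu$ with density proportional to $w(y)e^{-|y|^2/2}$. Hence $(\mu_m,V_m)$ is tight. For any subsequential limit $(\mu,V)$, the law $\nu$ is the corresponding mixture of Gaussians $N(\mu,V)$.

For a penalty this gives $\mathbb E\operatorname{tr}V\le\int|y|^2d\nu=r-\tau$. For a window, bounded support forces $V=0$ almost surely. ∎

## B Converses for arbitrary updates

### B.1 Windows

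A sum of $n$ independent resource vectors has all atoms at most $Cn^{-r/2}$. Choose $n=O(S^{2/r})$ so that this is at most $1/(eS)$. Let $\mathbf T$ list the sums over $N=\lfloor m/n\rfloor$ consecutive blocks of length $n$. Lemma A.1(i) gives
$$
H(\mathbf T)\ge N\ln(eS)-o(m).
$$

Each block sum ranges over a fixed finite set. By Lemma A.1(ii) and the inequalities of Chebyshev and Fano, the average of $H(T_I\mid Z,Q_s,Q_t)$ tends to zero. Therefore
$$
H(\mathbf T\mid Z)\le(N+1)\ln S+o(m).
$$
Subtracting gives $H(Z)\ge N-o(m)$. Thus $\rho\ge1/n$, which is the converse in Theorem 3. ∎

### B.2 Penalties

For fixed $\ell$, average over all intervals $I=(s,t]$ of length $\ell$. Pass to a subsequence in $m$ along which all the averages below converge. Let $d(\ell)$ and $h(\ell)$ be the limiting averages of
$$
\mathbb E\,D(P_{X_I\mid Z,Q_s}\|p^{\otimes I})
\quad\text{and}\quad
H(Q_t\mid Z,Q_s).
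$$
Both are nondecreasing in $\ell$. Superadditivity of divergence from a product law gives $d(\ell)\le\ln S+\ell\rho$. Hence $\Phi=d+h$ satisfies
$$
0\le\Phi(\ell)\le2\ln S+\ell\rho. \tag{1}
$$

Let $J\subseteq(s+u,t-u]$. In the limiting average,
$$
\begin{aligned}
\mathbb E\,D(P_{X_J\mid Z,Q_s,Q_t}\|p^{\otimes J})
&=\mathbb E\,D(P_{X_J\mid Z,Q_s}\|p^{\otimes J})+I(X_J;Q_t\mid Z,Q_s)\\
&\le\Phi(\ell)-\Phi(u).
\end{aligned} \tag{2}
$$
Indeed, superadditivity bounds the first term by $d(\ell)-d(u)$. The Markov property bounds the second by $I(Q_{t-u};Q_t\mid Z,Q_s)$, whose average is $h(\ell)-h(u)$.

By Lemma A.1(i), the average of $\mathbb E|T_I|^2$ tends to $r\ell$. Apply Lemma A.1(ii) at each of the $\ell$ offsets. It shows that $\mathbb E[T_I\mid Z,Q_s,Q_t]$ has limiting mean square at least $\tau\ell$.

Take $\ell=2^i$ and write $\Phi_i=\Phi(2^i)$. Apart from its two end symbols, $I$ is partitioned by the shells
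$$
J_j=(s+2^{i-j-1},\,t-2^{i-j-1}]\setminus(s+2^{i-j},\,t-2^{i-j}],\qquad 1\le j<i,
$$
which have sizes $2^{i-j}$. The variational formula for divergence gives $|\mathbb E_PT_J|^2\le2\kappa^2|J|\,D(P\|p^{\otimes J})$ for every law $P$. Combining this with (2) and the triangle inequality,
$$
\sqrt\tau\le\kappa\sum_{j=1}^{i-1}\sqrt{2^{1-j}(\Phi_i-\Phi_{i-j-1})}+C2^{-i/2}.
$$

Now take the Euclidean norm over $1\le i\le N$. We have $\sum_{j<i\le N}(\Phi_i-\Phi_{i-j-1})\le(j+1)\Phi_N$ and $\sum_{j\ge1}\sqrt{2^{1-j}(j+1)}<7$. Therefore
$$
\sqrt{\tau N}\le7\kappa\sqrt{\Phi_N}+C.
$$
We may assume $\rho\le1/2$ and choose $N=\lfloor\log_2(1/\rho)\rfloor$. By (1), $N+1\le100\kappa^2\tau^{-1}\ln S$ for large $S$. Hence $\rho\ge2^{-N-1}\ge S^{-70\kappa^2/\tau}$. ∎

## C A steering converse

Define the *energy* of a plan of length $n$ by
$$
\mathcal E=\sum_{t=1}^n\mathbb E\,D(P_{X_t\mid Q_{t-1}}\|p).
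$$
Under deterministic updates, the chain rule identifies $\mathcal E$ with the divergence of the output law from $p^{\otimes n}$.

**Proposition C.1 (Steering inequality).** *For $1\le k\le r$, every width-$S$ plan of length $n$ with one initial state satisfies*
$$
\frac1n\mathbb E\operatorname{tr}\operatorname{Cov}(T_{(0,n]}\mid Q_n)
\ge r-k+1-C\left(S^{2/k}\,\frac{1+\mathcal E}{n}\right)^{k/(2k+2)}.
$$

*Proof.* We may assume that the expression in parentheses is at most one. Put $\beta=\max_a|\xi(a)|$ and
$$
F(Q_n)=\mathbb E[T_{(0,n]}\mid Q_n],\qquad
g_t(q)=\mathbb E[F(Q_n)-T_{(t,n]}\mid Q_t=q].
$$
Thus $g_0=0$ and $g_n=F$.

For a node $e=(t,q)$ with $\mu_e=\Pr(Q_{t-1}=q)>0$, let $\mathbb E_e$ denote expectation over its outgoing transition. Set $b_e=\mathbb E_e\xi(X_t)$ and $D_e=D(P_{X_t\mid Q_{t-1}=q}\|p)$. Pinsker's inequality gives
$$
|b_e|+\|\operatorname{Cov}_e\xi(X_t)-I\|\le C\sqrt{D_e}. \tag{3}
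$$

*Step 1: removing variance requires $k$ active directions.* The vectors
$$
\zeta=\xi(X_t)-b_e,\qquad \chi=g_t(Q_t)-g_{t-1}(q)-b_e
$$
are centered under $\mathbb E_e$. Along a run, $T_{(0,n]}-F(Q_n)$ is the sum of the martingale differences $\zeta-\chi$.

Let $G_e=\mathbb E_e[\zeta\chi^{\mathsf T}]$ have singular values $s_1\ge\dots\ge s_r$, with $G_ey_i=s_ix_i$ for orthonormal bases $(x_i)$ and $(y_i)$. Put $\sigma_e=\min(1,s_k)$. For $i\ge k$, (3) gives
$$
\mathbb E_e\langle y_i,\zeta-\chi\rangle^2\ge1-C\sqrt{D_e}-2\sigma_e.
$$
This is trivial when $\sigma_e=1$. Summing over these directions and over nodes,
$$
\frac1n\mathbb E|T_{(0,n]}-F|^2\ge r-k+1-C\sqrt{\mathcal E/n}-\frac Cn\sum_e\mu_e\sigma_e. \tag{4}
$$

*Step 2: active nodes can be steered.* Let $U\sim N(0,I_r)$. We inductively construct a run $\widetilde Q$, dependent on $U$, such that each $\widetilde Q_t$ has the law of $Q_t$.

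Condition on $\widetilde Q_{t-1}=q$. Let $m_i$ be the conditional median of $\langle y_i,U\rangle$. Choose $i\le k$ to maximize
$$
a=\mathbb E\big[\,|\langle y_i,U\rangle-m_i|\ \big|\ \widetilde Q_{t-1}=q\big].
$$
With conditional probability at least $1/2$, all $k$ deviations are at most $2ka$. The corresponding set has Gaussian measure at most $(4ka)^k$. Hence $\mu_e/2\le(4ka)^k$, and $a\ge\mu_e^{1/k}/(8k)$.

Let $\phi=\operatorname{sign}(\langle y_i,U\rangle-m_i)$. Draw the next transition from
$$
W_t(\cdot\mid q)\left(1+\phi\,\frac{\langle x_i,\zeta\rangle}{2\beta}\right).
$$
This is a probability law because $\zeta$ is centered and $|\zeta|\le2\beta$. Since $\phi$ has conditional mean zero, averaging over $U$ recovers $W_t(\cdot\mid q)$. This continues the induction. Moreover, $G_e^{\mathsf T}x_i=s_iy_i$, so in the steered run
$$
\mathbb E[\langle\chi,U\rangle\mid\widetilde Q_{t-1}=q]
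=\frac{s_ia}{2\beta}\ge c\,\sigma_e\mu_e^{1/k}.
$$

*Step 3: total progress is bounded.* Along every run, $\sum\chi=F(\widetilde Q_n)-\sum b_e$. Each term on the right depends on one state, so steering does not change its $L^2$ norm. By (3), the norms of the drift terms sum to at most $C\sqrt{n\mathcal E}$. Also
$$
\|F\|_2\le\|T_{(0,n]}\|_2\le C\sqrt{n(1+\mathcal E)}.
$$
Pairing with $U$ therefore yields
$$
\sum_e\mu_e^{1+1/k}\sigma_e\le C\sqrt{n(1+\mathcal E)}.
$$
There are at most $nS$ nodes, and $\sigma_e\le1$. Hölder's inequality gives
$$
\sum_e\mu_e\sigma_e\le\Big(C\sqrt{n(1+\mathcal E)}\Big)^{k/(k+1)}(nS)^{1/(k+1)}.
$$
Substitute this in (4). ∎

**Converse in Theorem 1.** Take $k=\lceil\tau\rceil$. Apply Proposition C.1 to each block of length $n$, conditionally on $Z$ and the block's initial state. Under deterministic updates, the expected block energies sum to at most $m\rho+o(m)$. Lemma A.1(ii) and Jensen's inequality give
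$$
\tau-k+1\le C\big(S^{2/k}(\rho+1/n)\big)^{k/(2k+2)}.
$$
Letting $n\to\infty$ proves $\rho\ge c(\tau-k+1)^{2+2/k}S^{-2/k}$. ∎

## D From pinned blocks to soft targets

Let $\widetilde X^L\sim p^{\otimes L}$. Its *$\theta$-noisy copy* $X^L$ keeps each symbol independently with probability $\theta$ and otherwise resamples it from $p$. The pair $(\widetilde X^L,X^L)$ is exchangeable.

Let $A\in\mathbb Z^{k\times r}$ have rank $k$, and put $u_a=Av_a$. A *pinning channel* for $A$, of length $L$ and width $S$, produces a finite random message $Z$ from $\widetilde X^L$ such that:

- $Z$ determines $\sum_tu_{\widetilde X_t}$;
- each posterior law of $\widetilde X^L$ given $Z$ is a width-$S$ plan with deterministic updates.

Its *cost at $\theta$* is $I(Z;X^L)/L$.

To verify the second condition, it suffices to write the posterior as a product of factors depending on $(t,s_{t-1},x_t)$, where $s_t$ is updated deterministically and takes at most $S$ values on the posterior's support. Backward partition functions then give the transition probabilities.

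**Lemma D.1 (Discrepancy compiler; Zhang and Alanwar).** *For all $S$ and $L$, there is a pinning channel of cost at most $C_AS^{-2/k}+(\ln S)/L$ at every $\theta$.*

*Proof.* Let $R$ be the largest integer with $(2R-1)^k\le S$, and put $f(z)=(R-|z|_\infty)_+$ on $\mathbb Z^k$. Draw $D_0$ with probability proportional to $f^2$. At time $t$, draw $B_t=b$ with probability proportional to $p_bf(D_{t-1}+u_{\widetilde X_t}-u_b)^2$, and set $D_t=D_{t-1}+u_{\widetilde X_t}-u_{B_t}$.

This step resamples the pair $(D_{t-1},\widetilde X_t)$ conditionally on $D_{t-1}+u_{\widetilde X_t}$. Hence every $D_t$ has the law of $D_0$.

The function $f$ is Lipschitz and at least one on its support. So the conditional law of $B_t$ has $\chi^2$-divergence at most $C_A/f(D_{t-1})^2$ from $p$. The mean of this bound is $O(R^{-2})$, and therefore $I(\widetilde X^L;D_0,B^L)=O(LR^{-2})$.

The message $Z=(D_0,B^L,D_L)$ determines the total, and its posterior has the required product form in $D_t$. Including $D_L$ costs at most $\ln S$, and noise can only reduce information. ∎

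Let $\Pi_A$ be the orthogonal projection onto the row space of $A\Sigma^{1/2}$. A pinning message determines $\Pi_A\sum_t\xi(\widetilde X_t)$. Call these projections *rational*. We include the zero projection, which needs no message.

**Lemma D.2 (Rational decomposition).** *If $0\prec G\prec I$ and $\operatorname{tr}G\le k\le r$, then $G$ is a finite convex combination of rational projections of rank at most $k$.*

*Proof.* The polytope $\{x\in[0,1]^r:\sum x_i\le k\}$ has zero-one vertices. By diagonalization, $\{0\preceq G\preceq I:\operatorname{tr}G\le k\}$ is the convex hull of the projections of rank at most $k$. Our $G$ lies in its interior, or in the relative interior of its trace-$k$ face. Rational projections are dense in each rank, and a dense convex subset of a finite-dimensional convex set contains its relative interior. ∎

**Proposition D.3 (Soft targets from pinned blocks).** *Suppose $\Gamma=\theta^2\sum_j\pi_j\Pi_{A_j}$ for a finite probability vector $\pi$ and some $\theta\in(0,1]$. Suppose each $A_j$ has a pinning channel of length $L$, width $S$ and cost at most $\iota$ at $\theta$. Then $\mathcal R(S)\le\iota$. If $\theta=1$, then also $\mathcal R^{\det}(S)\le\iota$.*

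*Proof.* Split $\widetilde X^m$ into blocks of length $L$, leaving any remainder unconstrained. Give block $i$ an independent label $j_i\sim\pi$ and apply the corresponding channel. Let $Z$ list the labels and messages, let $X^m$ be the noisy copy, and call the joint law $\mathbb P$.

Each posterior of $X^m$ given $Z$ has width $S$: generate $\widetilde X_t$, update the state, and emit a noisy copy. For $\theta=1$ its updates are deterministic.

Let $\widetilde T_i$ be the standardized sum of hidden block $i$. The vector
$$
M=\frac\theta{\sqrt m}\sum_i\Pi_{A_{j_i}}\widetilde T_i
$$
is a function of $Z$. Given $X^m$, its summands are independent and $O(m^{-1/2})$. Its conditional mean is $\Gamma y+o(1)$, where $y=T/\sqrt m$. Its unconditional covariance tends to $\Gamma$. By the law of large numbers over blocks, its conditional covariance therefore tends in probability to $\Gamma-\Gamma^2$.

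Fix $\varepsilon>0$ and put $h(Z)=e^{-|M|^2/(2\varepsilon)}$. Lindeberg replacement and Gaussian integration give
$$
\mathbb E[h\mid X^m]-c_\varepsilon e^{-\langle y,\Lambda_\varepsilon y\rangle/2}\longrightarrow0
\quad\text{in }L^1,
\qquad
\Lambda_\varepsilon=\Gamma^2(\Gamma-\Gamma^2+\varepsilon I)^{-1},
$$
with $c_\varepsilon>0$. Define $\mathbb Q=h\,\mathbb P/\mathbb Eh$. It has the same posteriors given $Z$ as $\mathbb P$, and $\mathbb Q\le C_\varepsilon\mathbb P$. Since $\Lambda_\varepsilon\to\Lambda$,
$$
\lim_{\varepsilon\to0}\limsup_{m\to\infty}d_{\rm TV}(\mathbb Q_X,P_m)=0.
$$

We now use one-shot resolvability (Han and Verdú, 1993; Zhang and Alanwar, 2026, Eq. (P)). For $Z_1,\dots,Z_K$ independent with law $\mathbb Q_Z$, and any $u$,
$$
\mathbb E\,d_{\rm TV}\Big(\frac1K\sum_i\mathbb Q_{X\mid Z_i},\mathbb Q_X\Big)
\le\mathbb Q\Big\{\ln\frac{\mathbb Q(X\mid Z)}{\mathbb Q(X)}>u\Big\}+\frac12\sqrt{e^u/K}.
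$$
The logarithm equals
$$
\ln\frac{\mathbb P(X\mid Z)}{\mathbb P(X)}+\ln\frac{\mathbb P(X)}{\mathbb Q(X)}.
$$
Under $\mathbb P$, the first term is an iid sum over blocks. It is at most $m(\iota+\varepsilon)$ with probability tending to one under $\mathbb P$, and hence under $\mathbb Q$. The second term exceeds $m\varepsilon$ with $\mathbb Q$-probability at most $e^{-m\varepsilon}$. Thus $K=\lceil e^{m(\iota+3\varepsilon)}\rceil$ plans suffice. Let $\varepsilon$ tend to zero slowly. ∎

**Upper bounds in Theorems 1, 2(a) and 3.** For a penalty, apply Lemma D.2 to $\Gamma$ with $k=\lceil\tau\rceil$. Then use Lemma D.1 and Proposition D.3 with $\theta=1$, and let $L\to\infty$.

For a window, repeat the proof with the single matrix $A=I$, with $\theta=1$, and with $h=w(M)$. Here $M-T/\sqrt m\to0$ uniformly, and the boundary of the window has Gaussian measure zero. So $d_{\rm TV}(\mathbb Q_X,P_m)\to0$. ∎

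## E Pinning with invisible holes

**Proposition E.1 (Thin pinning channel).** *Let $A$ have rank $k\ge3$, and let $\theta<1$. There is $\eta_0>0$ such that, for all large $L=16^J$, there is a pinning channel of length $L$, width at most $L^{k/2-\eta_0}$, and cost $O((\ln L)/L)$ at $\theta$.*

The construction has a parameter $\delta\in(0,1/2]$, fixed in Section E.5. In this appendix $c,C$ may also depend on $A$ and $\theta$, but not on $\delta$.

### E.1 The channel

Let $\bar u=\mathbb E_pu$ and $Y_t=\sum_{s\le t}(u_{\widetilde X_s}-\bar u)$. Put $\mathcal W=[-J4^J,J4^J)^k$. The *sites* at time $t$ are the points of $\mathbb Z^k-t\bar u$ in $\mathcal W$.

Repeatedly quartering $[0,L]$ gives a tree of time intervals. A *box* is a pair $(I,B)$, where $I=[s,s+\ell]$ is a tree interval with $\ell=4^j$ and $1\le j\le J$, and $B\subseteq\mathcal W$ is a half-open dyadic cube of side $\sqrt\ell$. For such a box put
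$$
x_t=\min\{1,\operatorname{dist}(Y_t,B)/\sqrt\ell\}.
$$
Given $Y$, run the following experiment independently in every box.

- At time $s$, a hole is born with probability $\delta\,\mathbf 1\{x_s=1\}$.
- At each time $t\in(s,s+\ell]$, a living hole dies with probability $\lambda_t=\min\{1,x_t^{-8}/\ell\}$. If it survives, it covers $B$ at time $t$.

Let $\omega$ record all births and death times, and let $\mathsf P_Y$ be its law. The *null law* $\mathsf P_0$ is obtained by setting every $x_t$ to one. Since $x_t=0$ gives $\lambda_t=1$, the site $Y_t$ is never covered.

Say that the experiment *succeeds* if $Y$ stays in $\mathcal W$ and at most $L^{k/2-\eta_0}$ sites are uncovered at each time $t\ge1$. On success, send $Z=(\omega,Y_L)$. Otherwise send $Z=\widetilde X^L$.

For fixed $\omega$, the likelihood $\mathsf P_Y(\omega)$ is a product of functions of $(t,Y_t)$. So are the conditions on $Y$ imposed by a successful message. The posterior is therefore a plan with deterministic updates whose state $Y_t$ is an uncovered site. After failure the posterior has width one. Thus this is a pinning channel of the stated width, and it remains to bound its cost.

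### E.2 Failure is rare

By Hoeffding's maximal inequality, $Y$ leaves $\mathcal W$ with probability at most $Ce^{-cJ^2}$.

Fix $Y$ and $t\ge1$. The set $\mathcal W$ consists of $N=(2J2^J)^k$ dyadic cubes of side $2^J$. At most $C2^J$ of them come within distance $2^J$ of $Y$ during the length-$4^J$ tree interval containing $(t-1,t]$.

In each other cube, all boxes relevant to time $t$ follow the null law. A given site there is covered at each of the $J$ scales independently, with probability at least $\delta/4$. The uncovered fractions of these cubes are therefore independent, with means at most $f=(1-\delta/4)^J$. Their sum exceeds $2fN$ with probability at most $e^{-2f^2N}\le e^{-4^J}$.

Outside that event, the number of uncovered sites is at most
$$
(2fN+C2^J)2^{Jk}\le L^{k/2-\eta_0}
$$
for a suitable $\eta_0=\eta_0(\delta)>0$ and large $J$. A union bound over $t$ shows that failure has probability at most $1/L$ for large $J$.

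Consequently, $Z$ is determined by $\omega$ together with a variable of entropy $O(\ln L)$. Hence
$$
I(Z;X^L)\le I(\omega;X^L)+O(\ln L). \tag{5}
$$

### E.3 Regular paths

For a tree interval $I$ of length $\ell$, define
$$
\operatorname{hol}_I=\max_{s<t\in I}\frac{|Y_t-Y_s|}{\ell^{1/4}(t-s)^{1/4}},
\qquad
\operatorname{len}_I=\frac1{\sqrt\ell}\min_\gamma\sum_t|\gamma_t-\gamma_{t-1}|.
$$
The minimum is over sequences $(\gamma_t)_{t\in I}$ with $|\gamma_t-Y_t|\le\sqrt\ell$. Put $\Theta_I=2+\operatorname{hol}_I+\operatorname{len}_I$.

Both functionals have Gaussian tails, uniformly in $\ell$. For the first, a dyadic subinterval of length $2^{-i}\ell$ has increment exceeding $z2^{-i/4}\sqrt\ell$ with probability at most $Ce^{-cz^22^{i/2}}$. Take a union bound, and decompose an arbitrary interval into at most two dyadic intervals of each size.

For the second, keep $\gamma$ constant until $Y$ is farther than $\sqrt\ell$ from it, and then reset it to $Y$. Each reset adds at most $C\sqrt\ell$ to the length. If there are $n$ resets, at least half of the first $n$ waiting times are at most $2\ell/n$. These times are independent, and each is that short with probability at most $Ce^{-cn}$. The total probability is at most $2^n(Ce^{-cn})^{n/2}$.

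In particular, $\mathbb E\exp(\Theta_I^{5/4})\le C$.

If $I_1,\dots,I_4$ are the children of $I$, concatenation gives
$$
\operatorname{hol}_I\le4^{-1/4}\sum_i\operatorname{hol}_{I_i},
\qquad
\operatorname{len}_I\le3+\tfrac12\sum_i\operatorname{len}_{I_i}.
$$
Thus $\Theta_I\le4^{-1/4}\sum_i\Theta_{I_i}$, and convexity gives
$$
\Theta_I^{5/4}\le4^{-1/16}\sum_i\Theta_{I_i}^{5/4}. \tag{6}
$$

A *subtree* $\mathcal T$ is a set of tree intervals of length at least four that contains the root and is closed under taking parents. Its boundary $\partial\mathcal T$ consists of the children of its members that are not themselves members. These $3|\mathcal T|+1$ intervals tile $[0,L]$. Summing (6) gives
$$
\sum_{I\in\mathcal T}\Theta_I^{5/4}\le12\sum_{I\in\partial\mathcal T}\Theta_I^{5/4}.
$$

The terms on the right are independent, and there are at most $16^n$ subtrees of size $n$. Chernoff's bound and a union bound give a constant $C_0$ such that, with probability at least $1-1/L$,
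$$
\sum_{I\in\mathcal T}\Theta_I^{5/4}\le C_0(|\mathcal T|+\ln L)
\quad\text{for every subtree }\mathcal T. \tag{7}
$$
Call a path satisfying (7) *regular*.

### E.4 The overlap of two paths

For paths $Y,Y'$, put $\Delta=Y-Y'$ and
$$
\mathcal O(Y,Y')=\sum_\omega\frac{\mathsf P_Y(\omega)\mathsf P_{Y'}(\omega)}{\mathsf P_0(\omega)},
\qquad
\mathcal H=\sum_{t=0}^{L-1}\frac1{1+|\Delta_t|^2}.
$$

**Lemma E.2 (Overlap bound).** *If both paths are regular, then $\ln\mathcal O(Y,Y')\le C\delta^{1/32}(\mathcal H+\ln L)$.*

*Proof.* The overlap is a product over boxes. We first bound one factor in two ways.

Suppose there is no time in $I$ at which both paths are closer than $\sqrt\ell$ to $B$. At every step, one of the two transition kernels is then the null kernel. Their product divided by the null kernel is a probability kernel, so the factor equals one.

In every case, the factor is at most $1+C\delta\Theta_I^8$, where $\Theta_I$ refers to $Y$. The outcome with no birth contributes at most $1/(1-\delta)$. The remaining outcomes have total $\mathsf P_{Y'}$-mass at most $\delta$. Under the null law and given birth, each death time has probability at least $1/(4\ell)$, and survival has probability at least $1/4$. It therefore suffices to show, when $x_s=1$, that
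$$
\lambda_t\prod_{s<t'<t}(1-\lambda_{t'})\le C\Theta_I^8/\ell. \tag{8}
$$

Put $a=\ell\lambda_t\le\ell$, so that $x_t\le a^{-1/8}$. We may assume $a>256$. Let $n_0=\ell a^{-1/2}\Theta_I^{-4}$. For $t'\in I$ with $0\le t-t'\le n_0$, the Hölder bound gives $x_{t'}\le2a^{-1/8}<1$. Since $x_s=1$, it follows that $t-s>n_0$. Each of the $\lfloor n_0\rfloor$ times preceding $t$ thus has $\lambda_{t'}\ge a/(256\ell)$. The left side of (8) is at most
$$
\frac a\ell\exp\left(1-\frac{\sqrt a}{256\,\Theta_I^4}\right)\le\frac{C\Theta_I^8}{\ell},
$$
as required.

Now consider the subtree
$$
\mathcal T=\Big\{I:\ |I|\ge4,\ \min_{t\in I}|\Delta_t|\le(2+\sqrt k)\sqrt{|I|}\Big\}.
$$
All boxes with $I\notin\mathcal T$ have factor one. For $I\in\mathcal T$, the definition of $\operatorname{len}_I$ shows that at most $C\Theta_I$ cubes come within $\sqrt{|I|}$ of $Y$. Their logarithmic contribution is at most
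$$
C\Theta_I\ln(1+C\delta\Theta_I^8)\le C\delta^{1/32}\Theta_I^{5/4},
$$
because $\ln(1+z)\le32z^{1/32}$. By (7), $\ln\mathcal O\le C\delta^{1/32}(|\mathcal T|+\ln L)$.

It remains to show that $|\mathcal T|\le\ln L+C\mathcal H$. Suppose $n=|\mathcal T|\ge\ln L$, and let $\Theta'_I$ refer to $Y'$. Then (7) gives $\sum_{I\in\mathcal T}(\Theta_I+\Theta'_I)\le4C_0n$.

Throughout any $I\in\mathcal T$, we have $|\Delta_t|\le C(\Theta_I+\Theta'_I)\sqrt{|I|}$. A boundary interval with parent $I$ therefore contributes at least $c(\Theta_I+\Theta'_I)^{-2}$ to $\mathcal H$. There are more than $3n$ boundary intervals, and each parent is counted at most four times. Jensen's inequality gives $\mathcal H\ge cn$. ∎

### E.5 The holes reveal little about the output

Draw $Y$ and $Y'$ independently from the posterior given $X^L$. Unconditionally, $\Delta$ is a centered random walk with bounded iid steps. Its step covariance is $2(1-\theta^2)\operatorname{Cov}_p(u)$, which is nonsingular.

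Change coordinates so that this covariance is the identity. This changes $\mathcal H$ by at most a constant factor. For $\psi(z)=(M_0+|z|^2)^{-1/4}$ and $k\ge3$, direct differentiation gives
$$
\sum_i\partial_i^2\psi(z)\le-\frac{\psi(z)}{4(M_0+|z|^2)}.
$$
The third derivatives are $O(\psi(z)(M_0+|z|^2)^{-3/2})$. For a large constant $M_0$, Taylor's formula therefore gives
$$
\mathbb E\,\psi(z+\Delta_1)\le\psi(z)\exp\left(-\frac1{16(M_0+|z|^2)}\right).
$$
Thus $\psi(\Delta_t)\exp\big(c\sum_{s<t}(1+|\Delta_s|^2)^{-1}\big)$ is a supermartingale for some $c>0$. Since $|\Delta_L|\le CL$, we obtain $\mathbb Ee^{c\mathcal H}\le C\sqrt L$.

Now fix $\delta$ small enough that Lemma E.2 yields
$$
\mathbb E\big[\mathcal O(Y,Y');\ Y,Y'\text{ regular}\big]\le CL. \tag{9}
$$

Let $g=\Pr(Y\text{ regular}\mid X^L)$, and let $G$ be the conditional version of the expectation in (9) given $X^L$. Given $X^L$ and regularity, the density of $\omega$ with respect to $\mathsf P_0$ has second moment $G/g^2$. Its divergence from $\mathsf P_0$ is therefore at most $\ln(G/g^2)$. Revealing whether $Y$ is regular gives
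$$
\begin{aligned}
I(\omega;X^L)
&\le\ln2+\Pr(Y\text{ irregular})\,L\ln|\mathcal A|+\mathbb E\big[g\ln(G/g^2)\big]\\
&\le C+\ln(1+\mathbb EG)=O(\ln L).
\end{aligned}
$$
Together with (5), this proves Proposition E.1. ∎

**Proof of Theorem 2(b).** Let $k=\lceil\tau\rceil\ge3$. Since $\tau<k$ and $\Gamma\prec I$, there is $\theta<1$ such that Lemma D.2 applies to $\Gamma/\theta^2$.

Use Proposition E.1 for the finitely many rank-$k$ projections in the decomposition, with a common small $\eta_0$. Use Lemma D.1 for those of lower rank. Take the largest $L=16^J$ with $L^{k/2-\eta_0}\le S$. Proposition D.3 gives
$$
\mathcal R(S)\le CS^{-2/(k-2\eta_0)}\ln S+CS^{-2/(k-1)}.
$$
For some $\eta>0$ and all large $S$, this is at most $S^{-2/k-\eta}$. ∎

## References

- E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.
- N. Berger and Y. Peres. Detecting the trail of a random walker in a random scenery. *Electronic Journal of Probability*, 2013.
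- E. Bolthausen. A note on the diffusion of directed polymers in a random environment. *Communications in Mathematical Physics*, 1989.
- M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.
- M. Braverman, S. Garg and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
- M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021; ECCC TR21-083.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.
- J. Imbrie and T. Spencer. Diffusion of directed polymers in a random environment. *Journal of Statistical Physics*, 1988.
- J. Kamp, A. Rao, S. Vadhan and D. Zuckerman. Deterministic extractors for small-space sources. *Journal of Computer and System Sciences*, 2011.
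- N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.
- C. Mueller and R. Tribe. A singular parabolic Anderson model. *Electronic Journal of Probability*, 2004.
- Z. Zhang and A. Alanwar. The cost of conservation: coordination-memory laws for exact-support generation. arXiv:2609.26126, 2026.
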